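# THE COST OF BOUNDED-ROUND SCREENING FOR A SPARSE PRINCIPAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse principal component analysis usually begins by screening variables, and screening needs a much stronger signal than exhaustive search. We determine how much computation closes this gap. The model is Gaussian with one factor and known noise variance. Among $d$ variables, $q=d^{o(1)}$ have excess variance at least $\alpha\to0$, and the sample size $n$ exceeds the information limit. The procedures use $T$ processors of unlimited power for a bounded number of rounds, each processor reading $d^{o(1)}$ cells of a shared memory per round. We find the least $T$ that permits support recovery, with the exact constant in the exponent. If $n\alpha^2=o(\log d)$, then $\log T\sim(n/2)\{-\log(1-\eta)-\eta\}$, where $\eta=2\log d/(n\alpha)$. If $n\alpha^2$ is of order $\log d$, we obtain the exact degree of the polynomial cost. A branching screen that knows $q$ and $\alpha$ attains these bounds and has the oracle property. With a smaller exponent, no procedure in the class can distinguish the data from noise. The lower bound uses no hardness conjecture, but it does not cover all polynomial-time algorithms.

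*Key words and phrases:* Computational lower bound, high-dimensional data, hypercontractivity, oracle property, parallel computation, sparse principal component analysis, variable screening.

## 1. Introduction

Suppose we observe $n$ independent copies of a $d$-dimensional vector with covariance matrix $\mathbf I_d+\lambda\boldsymbol\beta\boldsymbol\beta^\top$, where the unit vector $\boldsymbol\beta$ has $q$ nonzero entries. When $d$ is large, it is customary to discard the variables with small sample variances before performing principal component analysis (PCA), following Johnstone and Lu (2009). Lee, Lee, and Park (2012) studied the oracle property of such a two-step method for $d=O(n^c)$. Their screening step requires each relevant variable to have excess variance at least $\alpha=n^{-1/2}(\log n)^{\vartheta}$ with $\vartheta>1/2$.

For equal loadings $\alpha=\lambda/q$, so this requirement entails $n\lambda^2\gg q^2\log d$. For bounded $\lambda$, exhaustive search needs only $n\lambda^2$ of order $q\log d$; see Amini and Wainwright (2009). One might blame the marginal statistic. We could screen pairs, screen the survivors again, or pursue many screens at once. How much computation do such refinements need as the signal weakens?

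We answer this question for parallel procedures with boundedly many rounds, in which each processor reads $d^{o(1)}$ items per round and may compute any function of them. We assume Gaussian data, $q=d^{o(1)}$, $\alpha\to0$, and a sample size above the information limit. For equal loadings with $n\lambda\gg q\log d$ and $n\lambda^2\ll q^2\log d$, the least number $T$ of processors satisfies

$$\log T\sim\frac{q^2(\log d)^2}{n\lambda^2}.\tag{1.1}$$

Theorems 1 and 2 also give the exact exponent near the information limit, and in the range of polynomial cost. In particular, $\vartheta=1/2$ is the boundary of polynomial cost for the whole class. Theorem 3 gives a lower bound, without the sharp constant, when $q$ is a power of $d$.

Earlier evidence for the $q^2$ barrier is of several kinds. Berthet and Rigollet (2013) and Brennan and Bresler (2019) assumed that planted clique is hard. Ding et al. (2024) gave an algorithm whose logarithmic running time is a large constant multiple of (1.1); see also Holtzman, Soffer, and Vilenchik (2020). Their bound for low-degree polynomials matches this up to logarithmic factors in the exponent. Ben Arous, Wein, and Zadik (2023) obtained comparable bounds for certain Markov chains, and Garg et al. (2026) proved memory bounds for streaming algorithms. These results concern other classes of algorithms, and none identifies the constant in the exponent.

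Our lower bound builds on circuit complexity. From Rossman (2008) we take the idea of tracking the sets on which intermediate values depend, and locating the first step at which a large set appears. It was developed further by Amano (2010) and Li, Razborov, and Rossman (2017). Random restrictions were applied to parallel machines by Beame and Håstad (1989) and Beame (1990). Further circuit bounds for cliques are in Chen and Flum (2016), Gamarnik, Mossel, and Zadik (2023), and Chukhin (2026).

The average-case clique bounds rest on independent edges. Sample covariances are dependent, and our processors see the raw data. We therefore resample whole variables, and track Möbius coefficients so that the sets may be much larger than $\log d$. The sharp constant comes from Gaussian hypercontractivity, applied under a model with a weaker factor. Hypercontractivity has a related role in the hashing bounds of Motwani, Naor, and Panigrahy (2007).

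Section 2 defines the model, the procedures, and the algorithm. Section 3 states the results, and Section 4 evaluates the exponents. The proofs of the theorems are in the Appendix.

## 2. Methodology

### 2.1. Underlying sparse model

Let $Y_\ell\in\mathbb R^n$ hold the observations on the $\ell$th variable. We assume

$$Y_\ell=b_\ell Z+\xi_\ell,\qquad 1\le\ell\le d,\tag{2.1}$$

where $Z,\xi_1,\dots,\xi_d$ are independent $N(0,\mathbf I_n)$ and $\mathbf b=\lambda^{1/2}\boldsymbol\beta$. Let $\mathcal I$ be the support of $\mathbf b$. The class $\mathcal B(q,\alpha)$ consists of all $\mathbf b$ with $|\mathcal I|=q$ and $b_\ell^2\ge\alpha$ on $\mathcal I$. Limits are taken as $d\to\infty$. Write

$$L=\log d,\quad \psi(x)=x-\log(1+x),\quad K(s)=\frac n2\psi(\alpha s),\quad \gamma_n=\frac{n\alpha^2}{2L},\quad \eta=\frac{2L}{n\alpha}.$$

Here $K(s)$ is the Kullback–Leibler divergence from pure noise of $s$ variables with $b_\ell^2=\alpha$.

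### 2.2. Screening procedures

A *$(T,D,w)$-procedure* has $T$ processors, a common random seed, and a shared memory with countably many cells. A cell can hold any finite list of real numbers. At the start, cell $\ell$ holds $Y_\ell$ for $\ell\le d$, and the other cells are blank.

There are $D$ rounds. In each round, every processor reads up to $w$ cells, one after another, and then may write to one cell. Addresses and messages are arbitrary measurable functions of the processor's *state*, which consists of the seed and everything it has read. When several processors write to one cell, the one with the lowest index succeeds. The output is a function of the final states of the first $T_0$ processors, where $T_0=1$ unless we say otherwise. This is the priority concurrent-read concurrent-write parallel machine, with no charge for local computation.

For example, $d$ processors can threshold the sample variances and write the survivors to random cells of a table of size $w$. If there are $o(w^{1/2})$ survivors, then with high probability none is lost, and one processor can apply any penalized PCA to them. The class also contains thresholded searches over subsets, and all bounded-depth Boolean circuits whose inputs are arbitrary statistics of pairs of variables.

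Exact sums over all $d$ variables, fast matrix multiplication, and long iterations are outside the class. Theorem 4 allows a limited use of global statistics.

### 2.3. A branching algorithm

For a set $A$ of variables, let $u_A$ be a leading unit left singular vector of $(Y_\ell:\ell\in A)$, that is, the normalized first principal component score. Let $u_\emptyset$ be a fixed unit vector. For $U\in\mathbb R^n$, consider

$$\frac12(U^\top u_A)^2+\frac{n-1}2\,\psi\left(\left[\frac{\|U\|^2-(U^\top u_A)^2}{n-1}-1\right]_+\right).\tag{2.2}$$

For nonempty $B$ disjoint from $A$, let $R(B\mid A)$ be the maximum of (2.2) over the signed sums $U=|B|^{-1/2}\sum_{\ell\in B}\pm Y_\ell$.

Fix a small $\delta>0$. Let $h$ be the least positive integer with $K(h)\ge(1+2\delta)hL$, and put

$$k=\lceil\delta h\rceil,\qquad \mu_s=\min\{K(s+1)-K(s),\,2L\}-\delta L.$$

**[S1]** Start from the node $A=\emptyset$, with list $\mathcal L(\emptyset)=\{\ell:R(\{\ell\}\mid\emptyset)\ge\mu_0\}$.

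**[S2]** For each node $A$ and each $k$-subset $B$ of $\mathcal L(A)$, form the node $A'=A\cup B$ with list

$$\mathcal L(A')=\{\ell\in\mathcal L(A)\setminus B:R(\{\ell\}\mid A')\ge\mu_{|A'|}\}.$$

Continue until the nodes have $h-1$ elements, shortening the last step if needed.

**[S3]** For each final node, put $C=A\cup\mathcal L(A)$. Accept $C$ if $|C|=q$ and every nonempty $B\subset C$ satisfies

$$R(B\mid C\setminus B)\ge(1+\delta)|B|L\ \text{ if }|B|<h,\qquad R(B\mid\emptyset)\ge(1+\delta)hL\ \text{ if }|B|=h.$$

**[S4]** Take an accepted set as $\hat{\mathcal I}$, and perform PCA on its variables.

The lists are kept in hash tables of fixed length, as specified in Section A.1. The algorithm combines iterated screening (Fan and Lv (2008)) with the level-wise generation of candidates in Agrawal and Srikant (1994).

## 3. Theoretical Properties

### 3.1. The cost of the oracle property

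We assume

$$\alpha\to0,\qquad \log q=o(L),\qquad \gamma_n\to\gamma\in[0,\infty],\tag{3.1}$$

and, for a constant $c_0>0$,

$$K(q)\ge(1+c_0)qL.\tag{3.2}$$

Since $\psi(x)\le\min(x,x^2/2)$ for $x\ge0$, (3.2) implies $\eta\le1/(1+c_0)$ and $\gamma_nq\ge2$.

Condition (3.2) is the information limit. To see this, suppose that (3.1) holds and $K(q)\le(1-c_0)qL$. Take $\mathcal I$ uniformly random and $b_\ell=\alpha^{1/2}$ on $\mathcal I$. Then $K(1)\le L$, so the log likelihood ratio against noise has mean $K(q)$ and variance $nq^2\alpha^2/2=O(q^2L)$. A change of measure shows that every estimator has $P(\hat{\mathcal I}=\mathcal I)\le o(1)+e^{(1-c_0/2)qL}/\binom dq\to0$.

Define

$$\kappa(\gamma)=\max\Big\{1,\ \max_{s=2,3,\dots}\Big[s-\frac\gamma2(s^2-2)\Big]\Big\},\qquad 
\Lambda=\begin{cases}\kappa(\gamma)L,&\gamma>0,\\[2pt] \dfrac n2\{-\log(1-\eta)-\eta\},&\gamma=0.\end{cases}$$

**Theorem 1.** *Assume* (2.1), (3.1), *and* (3.2), *with $q$ and $\alpha$ known, and let $\epsilon>0$. For a small enough constant $\delta$, the branching algorithm is a $(T,D,w)$-procedure with $T\le e^{(1+\epsilon)\Lambda}$ for large $d$, $D\le\delta^{-1}+4$, and $w=O(qL)$. It evaluates* (2.2) *at most $e^{(1+\epsilon)\Lambda}$ times in all, and*

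$$\inf_{\mathbf b\in\mathcal B(q,\alpha)}P(\hat{\mathcal I}=\mathcal I)\to1.$$

Thus the estimated loading vector equals the oracle estimator with probability tending to one. The bound on evaluations shows that the algorithm does not exploit free local computation.

For the converse, let $x=(x_1,\dots,x_d)$ be pure noise. Choose a uniformly random $q$-set $\mathcal I$, and obtain $Y$ by replacing $x_\ell$ with a fresh vector $\alpha^{1/2}Z+\xi_\ell$ for each $\ell\in\mathcal I$. Call a procedure or statistic *blind* if, with the same seed, it gives the same value on $x$ and on $Y$ with probability tending to one.

The power of a blind test is asymptotically its size. Since $x$ is independent of $\mathcal I$, a blind unit vector $\hat{\boldsymbol\beta}$ has $\hat{\boldsymbol\beta}^\top\boldsymbol\beta\to0$ in probability. A blind selection of $o(d/q)$ variables misses all of $\mathcal I$ with probability tending to one.

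**Theorem 2.** *Assume* (3.1) *and* (3.2), *and let $\epsilon>0$. Every $(T,D,w)$-procedure with*

$$T\le e^{(1-\epsilon)\Lambda},\qquad D^2\log(wqL)=o(L)$$

*is blind. If $\gamma=0$, this remains true with $T_0\le d^{1-\epsilon}$ output processors.*

The second condition holds for bounded $D$ and $w=d^{o(1)}$. The last assertion rules out even a crude dimension reduction below the critical cost: a list of $d^{1-\epsilon}$ retained variables contains no relevant one.

The next theorem dispenses with (3.1) and (3.2).

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $D$. There are positive constants $c_1(\epsilon)$ and $c_2(\epsilon,D)$ such that, if $q\le d^{1-\epsilon}$, $n\alpha\ge L$, $w\le d^{c_2}$, and*

$$\log T\le\min\Big\{\frac{c_1L^2}{n\alpha^2},\ d^{c_2}\Big\},$$

*then every $(T,D,w)$-procedure is blind.*

Under these conditions, polynomially many processors need $n\lambda^2$ at least of order $q^2\log d$. For $q\gg d^{1/2}$, ordinary PCA on all variables can do better, so the restriction on the procedures matters there.

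**Theorem 4.** *Theorems* 2 *and* 3 *remain true if every processor is told at the start the value of a blind statistic $V$ that takes at most $2^w$ values for each seed.*

For example, assume (3.1) and $\log n=o(L)$. The Gram matrix $\sum_\ell Y_\ell Y_\ell^\top$ determines the ordinary principal component scores. Truncate its entries at $\pm d^2$ and round them to a randomly shifted grid of mesh $n^2qL=d^{o(1)}$, which is far below their sampling error $d^{1/2}$. Passing from $x$ to $Y$ changes each entry by at most $3q$ in mean absolute value. The rounded matrix is therefore blind, and it has $O(n^2L)$ bits. Knowing it does not reduce $\Lambda$.

### 3.2. The two regimes

#### 3.2.1. The case $\gamma>0$

The cost is polynomial, of degree $\kappa(\gamma)$. For fixed $q$, (3.2) reads $\gamma>2/q$. A single sample variance stands out from $d$ noise variances only when $\gamma\ge2$, whereas $\kappa(\gamma)=1$ for all $\gamma\ge1$. So for $q\ge3$, nearly linear cost suffices with half the sample size that marginal screening needs. Below this point, $\kappa(\gamma)=2-\gamma$ on $[2/5,1]$, and $\kappa(\gamma)\sim1/(2\gamma)$ as $\gamma\to0$.

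#### 3.2.2. The case $\gamma=0$

If $\eta\to0$, then $\Lambda\sim L^2/(n\alpha^2)$, which is (1.1). For instance, take $d=n^c$ and $\alpha=n^{-1/2}(\log n)^\vartheta$ with $\vartheta<1/2$. Let $q$ be a large multiple of $(\log n)^{1-2\vartheta}$, so that (3.2) holds. Then $\Lambda\sim c^2(\log n)^{2-2\vartheta}$. The support is recoverable, but its cost within the class is superpolynomial.

## 4. Numerical Properties

Table 1 is computed from the formulas. It compares $\kappa(\gamma)$ with $\lfloor2/\gamma\rfloor+1$, the least $s$ with $\lim K(s)/(sL)>1$. The latter is the degree of a plain search over subsets large enough to stand out from noise.

**Table 1.** Degree of the polynomial cost.

| $\gamma$ | 1 | 1/2 | 1/4 | 1/10 |
|---|---|---|---|---|
| Plain subset search | 3 | 5 | 9 | 21 |
| Optimal degree $\kappa(\gamma)$ | 1 | 1.5 | 2.25 | 5.1 |

Now let $q\to\infty$ with $\lambda=q\alpha$ fixed. At the information limit, $\eta=1-\lambda^{-1}\log(1+\lambda)$. As $n$ approaches that limit, $\Lambda/(qL)$ approaches $0.194$ for $\lambda=1$ and $0.088$ for $\lambda=10$. The value tends to $1/4$ as $\lambda\to0$. For a search over all supports, the corresponding ratio is one.

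## Appendix

Throughout, $g=\log(qL)$. Under (3.1), $g=o(L)$.

### A.1. Proof of Theorem 1

The $o(\cdot)$ terms in this section are uniform in $\mathbf b$, $A$, and $B$.

**Lemma 1.** *Let $A$ and $B$ be disjoint, with $|A|=s$ and $|B|=j\ge1$.*

(i) *If $B\cap\mathcal I=\emptyset$, then $P\{R(B\mid A)\ge y\}\le2^j(1+y)e^{-y}$ for $y\ge0$.*

(ii) *There are an event $\mathcal E$ with $P(\mathcal E)\to1$ and a sequence $\omega\to0$ such that, for all such $A,B\subset\mathcal I$,*

$$P\big(\mathcal E,\ R(B\mid A)<(1-\omega)\{K(s+j)-K(s)\}-\omega jL\big)\le2e^{-2jg}.$$

*Proof.* (i) Each signed sum is standard normal and independent of $u_A$. The two terms of (2.2) are independent, and each exceeds $y$ with probability at most $e^{-y}$. Their sum is therefore stochastically smaller than a Gamma$(2,1)$ variable.

(ii) We use the noncentral chi-square bound of Birgé (2001, Lemma 8.1),

$$P\big\{\chi^2_m(\nu)\le m+\nu-2\sqrt{(m+2\nu)y}\big\}\le e^{-y}.\tag{A.1}$$

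We also use that an $n\times s$ standard normal matrix has norm above $\sqrt n+\sqrt s+\sqrt{2y}$ with probability at most $e^{-y}$ (Davidson and Szarek (2001)).

First we control the absolute cosine $c_A$ between $u_A$ and $Z$. Let $\sigma$ be the top singular value of $(Y_\ell:\ell\in A)$, and let $\Xi=(\xi_\ell:\ell\in A)$. Take $y=2sg$, and apply (A.1) to the data matrix multiplied by $\mathbf b_A/\|\mathbf b_A\|$. A union bound shows that, with probability tending to one, all nonempty $A\subset\mathcal I$ satisfy

$$\|\Xi\|\le\sqrt n+4\sqrt{sg},\qquad \sigma\ge(n+\alpha s\|Z\|^2)^{1/2}-4\sqrt{sg}.$$

Let $\mathcal E$ be the event that these hold and $\|Z\|^2\ge n-n^{2/3}$. Projecting orthogonally to $Z$ gives $\sigma(1-c_A^2)^{1/2}\le\|\Xi\|$. Hence, on $\mathcal E$,

$$(1-c_A^2)(n+\alpha s\|Z\|^2)\le(\sqrt n+8\sqrt{sg})^2.$$

Since $sg/n=\alpha s\,\eta\, g/(2L)$, the right side is $n\{1+o(\alpha s)+o(\eta)\}$. Therefore

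$$c_A^2\ge(1-o(1))\frac{\alpha s}{1+\alpha s}-o(\eta).\tag{A.2}$$

This is trivial for $A=\emptyset$.

Now condition on $Z$ and the variables in $A$, and give the variables in $B$ their true signs. Then $U$ has identity covariance, and its mean is parallel to $Z$ with squared length $\nu\ge(1-o(1))n\alpha j$. Put

$$\Phi(\nu,c^2)=\frac{\nu c^2}2+\frac n2\psi\Big(\frac{\nu(1-c^2)}n\Big)=\frac\nu2-\frac n2\log\Big(1+\frac{\nu(1-c^2)}n\Big).$$

Replacing $n$ by $n-1$ only increases $\Phi$.

From $\psi(v)\ge v^2/\{2(1+v)\}$ we get $(\sqrt\psi)'(v)\le\{2(1+v)\}^{-1/2}$. Thus $\sqrt{\psi(v)}-\sqrt{\psi(v')}\le\sqrt2\,(v-v')/\sqrt{1+v}$ for $0\le v'\le v$. Apply the normal tail bound to $U^\top u_A$, and (A.1) to the rest of $U$. With probability at least $1-2e^{-y}$, the square roots of the two terms of (2.2) fall short of those of $\Phi(\nu,c_A^2)$ by at most $\sqrt y$ and $\sqrt{8y}$. In that case

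$$R(B\mid A)^{1/2}\ge\Phi(\nu,c_A^2)^{1/2}-3\sqrt y.$$

The function $\Phi$ increases in both arguments. It satisfies $\Phi\ge\nu c^2/2$, $\partial\Phi/\partial c^2\le\nu/2$, and $\Phi(\theta\nu,c^2)\ge\theta^2\Phi(\nu,c^2)$ for $\theta\le1$. Moreover,

$$\Phi\Big(n\alpha j,\frac{\alpha s}{1+\alpha s}\Big)=K(s+j)-K(s),\qquad \frac{n\alpha j\eta}2=jL.$$

By (A.2), $\Phi(\nu,c_A^2)\ge(1-o(1))\{K(s+j)-K(s)\}-o(jL)$. Take $y=2jg=o(jL)$. $\square$

Let $\delta<\min(c_0,1)/4$, so that $h\le q$.

*Only the true support is accepted.* If $C\ne\mathcal I$ is accepted, then either a set of $h$ noise variables passes the second test in [S3], or $B=C\setminus\mathcal I$ has size $j<h$ and passes the first. There are at most $(qd)^j$ such sets $C$. By Lemma 1(i), the total probability is at most $\sum_{j\ge1}\{2q(1+2L)d^{-\delta}\}^j\to0$.

Conversely, convexity gives $K(q)-K(q-j)\ge jK(q)/q\ge(1+c_0)jL$. Lemma 1(ii) and $\sum_jq^je^{-2jg}\to0$ show that $\mathcal I$ passes all the tests.

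*The true support is proposed.* Order $\mathcal I$, and let $A_s$ consist of its first $s$ elements. Only boundedly many sizes $s$ occur as levels. By Lemma 1(ii), with probability tending to one, every $\ell\in\mathcal I\setminus A_s$ passes the screen at $A_s$ at every level. By Lemma 1(i) and Markov's inequality, with probability tending to one the list at $A_s$ has at most

$$m_s=q+\lceil2dL(1+2L)e^{-\mu_s}\rceil$$

members. At the last level, $K(h)-K(h-1)\ge K(h)/h$ gives $\mu_{h-1}\ge(1+\delta)L$. So with probability tending to one no noise variable survives there, and $A_{h-1}\cup\mathcal L(A_{h-1})=\mathcal I$.

*Implementation.* Give each node of size $s$ a total of $\lceil4g\rceil$ hash tables with $2m_s$ cells each. A surviving variable is written to an independent random cell of each table. If the list has at most $m_s$ members, a given member collides in every table with probability at most $2^{-4g}\le e^{-2g}$. So with probability tending to one, no relevant variable is lost at the nodes $A_s$. Losses at other nodes are harmless.

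Index the children of a node by $k$-tuples of its cells, leaving idle those with blank or repeated entries. Use one processor for each child, parent cell, and table. Each level takes one round, as do [S3] and [S4]. Each processor reads $O(qL)$ cells per round. Put $\phi_{n,s}=1-\{K(s)-K(s-1)\}/L$, which decreases in $s$. For large $d$, a node of size $s$ has at most $\exp\{(\phi_{n,s+1}^++2\delta)L\}$ cells.

*Cost.* The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $K(s)/(sL)\ge\{1-(1+\alpha s)^{-1/2}\}/\eta$. Hence $h\le1+C/\gamma_n$, where $C$ depends only on $c_0$. When $\gamma=0$, $\Lambda\ge n\eta^2/4=L/(2\gamma_n)$. So $hL=O(\Lambda)$ in both regimes, uniformly in $\delta$.

If $\gamma>0$, then $h$ is bounded, and $k=1$ for small $\delta$. Also $\phi_{n,s}\to\phi_s=1-\gamma(s-1/2)$. Level $0$ uses $d^{1+o(1)}$ processors. At level $t\ge1$, the exponent of $d$ is at most $\phi_1^++\dots+\phi_t^++\phi_t^++O(\delta)$. This is at most $\kappa(\gamma)+O(\delta)$, because

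$$\phi_1+\dots+\phi_t+\phi_t=(t+1)-\frac\gamma2\{(t+1)^2-2\}.\tag{A.3}$$

If $\gamma=0$, monotonicity of $\phi_{n,s}$ gives $\log T\le L\sum_s\phi_{n,s}^++O(\delta hL)+O(L)$. Here

$$L\sum_s\phi_{n,s}^+=\max_s\{sL-K(s)\}\le\frac n2\max_{x\ge0}\{\eta x-\psi(x)\}=\Lambda.$$

Finally, [S3] takes at most $(2q+1)^h=e^{o(\Lambda)}$ evaluations per candidate. A small $\delta$ completes the proof. $\square$

### A.2. Lemmas for the lower bounds

Fix the seed. In this section $T\ge d$ is a power of two, and every processor makes exactly $w$ reads per round. For Theorem 4, we also freeze the statistic at $V(x)$, so that the procedure is one of $2^w$ procedures, selected by $x$.

A *register* is any of the following functions of the data:

- the state of a processor at a given time;
- the content $M_v$ of cell $v$ at the start or after a given round;
- for a given read, the request $G_{p,v}$, equal to the state of processor $p$ if it asks for cell $v$, and to $\bot$ otherwise;
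- for a given round and dyadic block $J$ of processors, the message $W_{J,v}$ of the first processor in $J$ that writes to $v$, or $\bot$ if there is none.

A *junction* is a pair $(\mathcal G,f)$, consisting of a family of registers and a single register, of one of the forms

$$(\{G_{p,v}:p\le T\},M_v),\qquad(\{W_{J',v}\},W_{J'',v}),\qquad(\{W_{\{1,\dots,T\},v}\},M_v).$$

Here $J'$ and $J''$ are the halves of a dyadic block, and $M_v$ is taken at the start of the round. A register occurs in at most $w+1$ junctions.

Given data $x$ and replacement vectors $x'_\ell$, let $x^B$ be $x$ with $x_\ell$ replaced by $x'_\ell$ for $\ell\in B$. Write $[y]$ for the point mass at $y$. A register $f$ has a unique expansion in signed measures,

$$[f(x^B)]=\sum_{A\subset B}\hat f(A),\qquad \hat f(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}[f(x^B)].$$

Call $A$ *active* for $f$ if $\hat f(A)\ne0$. This depends only on $x$ and $(x'_\ell:\ell\in A)$.

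**Lemma 2.** *Let $t\ge1$. If the outputs on $x$ and $x^S$ differ, then one of the following holds.*

(a) *A nonempty $A\subset S$ with $|A|\le t$ is active for the final state of an output processor.*

(b) *There are a junction $(\mathcal G,f)$ and sets $A_1,A_2\subset S$ with $|A_1|,|A_2|\le t<|A_1\cup A_2|$, such that $A_1$ is active for a member of $\mathcal G$ and $A_2$ is active for $f$.*

*Proof.* Some nonempty subset of $S$ is active for an output state. If (a) fails, there is an earliest register with an active set $A\subset S$ of size greater than $t$. It is not an initial register.

A function of one register has no new active sets, since its expansion is a push-forward. For a function of two registers, take the tensor product of their expansions and push it forward. This shows that each active set is a union of active sets of the two. It covers the messages and the cell contents.

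A state after a read is a push-forward of $\sum_v[G_{p,v}]'\otimes[M_v]$, where the prime deletes the mass at $\bot$. So each of its active sets is a union of active sets of $G_{p,v}$ and $M_v$ for some $v$. In every case, both parts of $A$ have size at most $t$, by the choice of the register. $\square$

Let $\pi$ be a uniform permutation of $\{1,\dots,d\}$, independent of the pure noise $x$. Put $x'_{\pi(\ell)}=y_\ell$ for $\ell\le q$. Under $P_a$, the matrix $(y_1,\dots,y_q)$ is independent of $(x,\pi)$ and has independent $N(0,\mathbf I_q+a\mathbf 1\mathbf 1^\top)$ rows. Write $P=P_\alpha$ and $Q=P_0$. Under $P$, with $S=\pi\{1,\dots,q\}$, the pair $(x,x^S)$ is the one in the definition of blindness.

Fix an integer $j_0\ge1$, and set

$$r_0=\lceil\log_2(2^{w+1}DT^2d^{j_0})\rceil,\qquad r=(w+3)^Dr_0,\qquad N=\frac d{(17r)^{D+7}}.$$

For nonempty $A_1,A_2\subset\{1,\dots,q\}$, let $j_1,j_2,i,j$ be the sizes of $A_1$, $A_2$, their intersection, and their union. At a given junction, let $E_1$ be the event that $\pi(A_1)$ is active for a member of $\mathcal G$. Let $E_2$ be the event that $\pi(A_2)$ is active for $f$.

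**Lemma 3.** *If $j\le j_0$, then, summing over junctions,*

$$\sum Q(E_1)\le TN^{-j_1},\qquad\sum Q(E_2)\le TN^{-j_2},\qquad\sum Q(E_1\cap E_2)\le TN^{-j}.$$

*For a fixed register, $Q\{\pi(A_1)\text{ is active}\}\le N^{-j_1}$.*

*Proof.* *Step 1: switching.* A $p_0$-restriction leaves each bit free with probability $p_0=1/(17r)$, and otherwise fixes it at a uniform value. Consider an ordered list of conjunctions, each of at most $r$ literals. After a $p_0$-restriction, the index of the first satisfied conjunction has a decision tree of depth at most $s$, except with probability $2^{-s}$. This is the switching lemma of Håstad (1986). We recall the proof of Razborov (1995), which gives this form.

Consider the tree that repeatedly queries all free bits of the first conjunction not yet falsified, stopping when one is satisfied or none remains. Suppose a restriction $\rho$ leaves a path of length at least $s$. Extend $\rho$ to $\rho'$ by fixing the first $s$ queried bits so that they agree with their conjunctions. For each such bit, record its position in the conjunction, its value on the path, and whether it is the last of these bits in that conjunction.

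From $\rho'$ and the record we recover $\rho$. We find the first unfalsified conjunction, reset its recorded bits to their path values, and repeat. There are at most $(4r)^s$ records, and $\rho$ is $\{2p_0/(1-p_0)\}^s$ times as likely as $\rho'$. The failure probability is therefore at most $\{8rp_0/(1-p_0)\}^s\le2^{-s}$.

*Step 2: all registers become shallow.* Take two independent noise data sets, and let a bit $z_\ell$ choose between the two copies of variable $\ell$. Every register is now a function of $z$. Apply a fresh $p_0$-restriction in each round.

Suppose that states and cells have trees of depth $r'\ge r_0$ at the start of a round. After the reads, states and requests have depth at most $h'=(w+1)r'$. At most $T2^{h'}$ addresses can then be written to. List the leaves at which processors in $J$ write to $v$, in order of priority. The first satisfied leaf determines $W_{J,v}$.

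By Step 1, all messages have depth at most $h'+r_0$ after the restriction, except with probability $2T^22^{-r_0}$. The new cells have depth at most $(w+3)r'$. Take a union bound over the rounds and the $2^w$ procedures. Except with probability $d^{-j_0}$, every register has depth at most $r$ on the final set $\Omega$ of free bits. Call this the good event.

Complete the restriction uniformly at random. Let $x$ be the selected copies and $x'$ the others. Then $x$ and $x'$ are independent noise, independent of $\Omega$. Each index belongs to $\Omega$ independently with probability $p_0^D$.

*Step 3: counting.* On the good event, a register has at most $(2r)^s$ active $s$-subsets of $\Omega$. Indeed, expand its tree as a sum over leaves. An active set must lie on some path and contain every replaced variable on that path. It is therefore determined by $s$ positions along the path, each marked as replaced or not.

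Similarly, at most $(2r)^s$ leaves can be reached by replacing at most $s$ variables of $\Omega$. So each read or write reaches at most $(2r)^s$ addresses in this way. A request, message, or cell can have an active $s$-subset of $\Omega$, for $s\ge1$, only if its address is so reached or it is one of the $d$ input cells. The number of such registers is at most

$$TwD(2r)^s+TD(1+\log_2T)(2r)^s+(D+1)\{d+TD(2r)^s\}\le T(2r)^{s+2}.$$

They occur in junctions at most $T(2r)^{s+3}$ times. Hence there are at most $T(2r)^{2j_1+j_2+3}\le T(2r)^{6j}$ triples consisting of a junction and two subsets of $\Omega$, of sizes $j_1$ and $j_2$, that are active on its two sides.

Let $X$ be the number of junctions at which $E_1\cap E_2$ occurs. Even off the good event, $X\le T(2r)^{6j}$, since a fixed $j_1$-set involves only $2^{j_1}$ runs of the procedure. Moreover, $X$ is a function of $(x,x',\pi)$, which is independent of $\Omega$. Averaging over $\pi$ gives

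$$p_0^{Dj}\,\mathrm EX=\mathrm E\big[X\,1\{\pi(A_1\cup A_2)\subset\Omega\}\big]\le T(2r)^{6j}\Big\{\binom dj^{-1}+d^{-j_0}\Big\}\le2T(2r)^{6j}(j/d)^j.$$

Since $j\le r$, we get $\mathrm EX\le TN^{-j}$. The other bounds follow in the same way, from the counts for one side of a junction and for one register. $\square$

We next pass from $Q$ to $P$. Fix $t\ge1$ with $\min(q,2t)\le j_0$, and put

$$\tau=4\sqrt{tg/n},\qquad\Delta=n\alpha\tau/2=2\sqrt{n\alpha^2tg}.$$

Assume $\tau<1$. For $A\subset\{1,\dots,q\}$ of size $s\ge1$, let $U_A=s^{-1/2}\sum_{\ell\in A}y_\ell$. The log likelihood ratio of $P_a$ to $Q$ on these variables, and its mean under $P$, are

$$l_a(A)=\frac{as\|U_A\|^2}{2(1+as)}-\frac n2\log(1+as),\qquad K_a(s)=\frac n2\Big\{\frac{as(1+\alpha s)}{1+as}-\log(1+as)\Big\}.$$

Call $A$ *typical* if it is empty or $\|U_A\|^2/\{n(1+\alpha s)\}$ is within $\tau$ of one. For typical $A$ and $0\le a\le\alpha$, with $l_a(\emptyset)=0$,

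$$|l_a(A)-K_a(s)|\le s\Delta.\tag{A.4}$$

Let $\mathcal T$ be the event that all sets of size at most $2t$ are typical. The chi-square bound $2e^{-n\tau^2/8}$ gives $P(\mathcal T^c)\le2L^{-2t}$. Put $F_a(s)=s\log N-K_a(s)$ and $F=F_\alpha$.

**Lemma 4.** *Suppose $j_1,j_2\le t<j$ and $0<a\le\alpha$. Put*

$$\theta_1=\frac{1+aj_1}{1+aj},\qquad\theta_2=\frac{1+aj_2}{1+aj},\qquad\theta_0=\theta_1+\theta_2-1=\frac{1+ai}{1+aj}.$$

*Then, summing over junctions, $\sum P(E_1\cap E_2\cap\mathcal T)\le Te^{7j\Delta-\Gamma}$, where*

$$\Gamma=\theta_1F_a(j_1)+\theta_2F_a(j_2)-\theta_0F_a(i)-K(j)+K_a(j).$$

*Proof.* We use the two-function form of the inequality of Nelson (1973). If jointly Gaussian vectors $V_1,V_2$ have largest canonical correlation $\rho_*$, then

$$\mathrm E\,f_1(V_1)f_2(V_2)\le\|f_1(V_1)\|_{p_1}\|f_2(V_2)\|_{p_2}$$

whenever $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)\ge\rho_*^2$.

Let $\mathcal H$ be generated by $x$, $\pi$, and the $y_\ell$ with $\ell\in A_1\cap A_2$. Given $\mathcal H$, the events $E_1$ and $E_2$ depend on the disjoint blocks $A_1\setminus A_2$ and $A_2\setminus A_1$. Under $P_a$, the rows of the two blocks together have conditional covariance $\mathbf I+a(1+ai)^{-1}\mathbf 1\mathbf 1^\top$. Hence

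$$\rho_*^2=\frac{a^2(j_1-i)(j_2-i)}{(1+aj_1)(1+aj_2)}=(\theta_1^{-1}-1)(\theta_2^{-1}-1).$$

For $k=1,2$, let $E_k'$ be the event that $E_k$ occurs and that $A_k$ and $A_1\cap A_2$ are typical. Put $Q_k=Q(E_k\mid\mathcal H)$. By (A.4) and Nelson's inequality,

$$P(E_1\cap E_2\cap\mathcal T)\le e^{K(j)-K_a(j)+2j\Delta}P_a(E_1'\cap E_2'),$$

$$P_a(E_1'\cap E_2'\mid\mathcal H)\le\prod_{k=1}^2P_a(E_k'\mid\mathcal H)^{\theta_k}\le\prod_{k=1}^2\big\{e^{K_a(j_k)-K_a(i)+2j\Delta}Q_k\big\}^{\theta_k}.$$

The conditional probability vanishes unless $A_1\cap A_2$ is typical. On that event, the density of $P_a$ with respect to $Q$ on $\mathcal H$ is at most $e^{K_a(i)+j\Delta}$.

Under $Q$, the events $E_1$ and $E_2$ are conditionally independent given $\mathcal H$. Hölder's inequality, with weights $\theta_0$, $1-\theta_2$, and $1-\theta_1$, gives

$$\sum\mathrm E_Q(Q_1^{\theta_1}Q_2^{\theta_2})\le\Big\{\sum Q(E_1\cap E_2)\Big\}^{\theta_0}\Big\{\sum Q(E_1)\Big\}^{1-\theta_2}\Big\{\sum Q(E_2)\Big\}^{1-\theta_1}.$$

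By Lemma 3, this is at most $TN^{-(\theta_1j_1+\theta_2j_2-\theta_0i)}$. Collecting the factors proves the lemma. $\square$

Lemmas 2–4 and (A.4) now yield

$$P(\text{outputs differ})\le2L^{-2t}+T_0\sum_{s=1}^tq^se^{s\Delta-F(s)}+Tq^{2t}e^{14t\Delta-\min\Gamma},\tag{A.5}$$

where the minimum is over pairs with $j_1,j_2\le t<j$. Alternatively, we can apply (A.4) directly to $A_1\cup A_2$ and use the third bound of Lemma 3. This replaces the last term of (A.5) by

$$T\sum_{s=t+1}^{2t}(3q)^se^{s\Delta-F(s)}.\tag{A.6}$$

### A.3. Proof of Theorem 2

The run on $x$ reads at most $TwD$ cells, independently of $S$. If none of them is in $S$, the run on $x^S$ has the same output. So every procedure with $TwDq=o(d)$ is blind. This settles $\gamma\ge1$, where $\Lambda=L$.

For $\gamma<1$, decrease $\epsilon$ and add idle processors, so that $T\ge d$ is a power of two. Take $j_0=q$. Since $\Lambda=O(qL)$,

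$$\log N=L-O\{D^2\log(wqL)\}=(1-o(1))L.$$

Our choices of $t$ will satisfy $t=O(1/\gamma_n)$, and hence $tL=O(\Lambda)$. It follows that $\Delta=O(\sqrt{gL})=o(L)$, $\tau=\eta\Delta/L\to0$, and $q^{2t}e^{14t\Delta}=e^{o(\Lambda)}$. It remains to show that $\min\Gamma\ge(1-o(1))\Lambda$ and that the middle term of (A.5) vanishes.

*The case $0<\gamma<1$.* Let $t\ge1$ be the least maximizer of (A.3). The increment of (A.3) from $t-1$ to $t$ is $\phi_{t+1}$, and $\phi_1>0$. So $\phi_1>\dots>\phi_t>0$, and the maximum is $\kappa(\gamma)$. For $s\le t$ we have $F(s)/L\to\phi_1+\dots+\phi_s$, which disposes of the middle term.

Take $a=\alpha$. Then each $\theta_k\to1$, and

$$\frac\Gamma L=\sum_{s\le j_1}\phi_s+\sum_{i<s\le j_2}\phi_s+o(1).$$

The second sum has $j-j_1\ge t+1-j_1$ terms, with distinct indices at most $t$. It is therefore at least $\phi_{j_1}+\dots+\phi_t$. Since $\phi_{j_1}\ge\phi_t$, (A.3) gives $\Gamma\ge\{\kappa(\gamma)-o(1)\}L$.

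*The case $\gamma=0$.* Put

$$\zeta=\frac{2\log N}{n\alpha},\qquad a=(1-\zeta)\alpha,\qquad t=\lfloor\zeta/a\rfloor.$$

Then $\zeta\sim\eta$ is bounded away from one, and $t\sim1/\{(1-\eta)\gamma_n\}\to\infty$. The concave function $F$ vanishes at zero. Its maximum is attained at $\zeta/a$ and equals $(n/2)\psi(-\zeta)\sim\Lambda$.

So for $1\le s\le t$ we have both $F(s)\ge F(1)\sim L$ and $F(s)\ge s(1-\zeta)(\log N)/2$. Average these two bounds with weights $1-\epsilon/2$ and $\epsilon/2$. The middle term of (A.5) then tends to zero whenever $T_0\le d^{1-\epsilon}$.

Let $\chi(v)=(1+v)\psi(v)$. Then $\chi'(v)=\psi(v)+v$ and $\chi''\ge1$ on $[0,\infty)$. Direct calculation gives

$$\frac2n(1+as)F_a(s)=(\alpha-a)s-\chi(as),\qquad\frac2n\{K(j)-K_a(j)\}=\frac{(\alpha-a)j}{1+aj}-\log\frac{1+\alpha j}{1+aj}.$$

Since $j_1+j_2-i=j$, the linear terms in $\Gamma$ cancel, leaving

$$\frac{2\Gamma}n=\log\frac{1+\alpha j}{1+aj}-\frac{\chi(aj_1)+\chi(aj_2)-\chi(ai)}{1+aj}.$$

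Write $aj=\zeta+z$, where $0<z\le\zeta$. Then $(1-\zeta)(1+\alpha j)=1+z$. Because $aj_1,aj_2\le\zeta$, convexity gives

$$\chi(aj_1)-\chi(ai)\le\chi(\zeta)-\chi(aj_2-z),\qquad\chi(aj_2)-\chi(aj_2-z)\le\chi(\zeta)-\chi(\zeta-z).$$

Therefore $2\Gamma/n\ge\psi(-\zeta)+H(z)/(1+\zeta+z)$, where

$$H(z)=(1+\zeta+z)\Big\{\zeta+\log\frac{1+z}{1+\zeta+z}\Big\}-2\chi(\zeta)+\chi(\zeta-z).$$

We have $H(0)=H'(0)=0$ and

$$H''(z)=\frac1{1+z}-\frac1{1+\zeta+z}-\frac\zeta{(1+z)^2}+\chi''(\zeta-z)\ge1-\zeta>0.$$

Thus $H\ge0$, and $\Gamma\ge(n/2)\psi(-\zeta)\sim\Lambda$. $\square$

### A.4. Proof of Theorem 3

If $T\le d^{\epsilon/2}$ and $c_2<\epsilon/2$, then $TwDq=o(d)$ and the procedure is blind. Otherwise, add idle processors to reach a power of two $T'\ge d$ with $\log T'\le(3/\epsilon)\log T$. Take $t=\lceil4\log T'/(\epsilon L)\rceil$ and $j_0=2t$. Then $n\alpha^2t\le cL$, where $c=15c_1/\epsilon^2$.

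For large $d$ we have $g\le L$ and $r\le d^{(D+2)c_2}$. So $N\ge d^{1-\epsilon/4}$ if $c_2$ is small. Also,

$$\Delta\le2\sqrt c\,L,\qquad\tau=\frac{2\Delta}{n\alpha}\le4\sqrt c,\qquad K(s)\le\frac{n\alpha^2s^2}4\le\frac{csL}2\quad(s\le2t).$$

Choose $c_1$ so that $2\sqrt c+c/2<\epsilon/4$. Then $\tau<1$, and $(3q)^se^{s\Delta-F(s)}\le d^{-\epsilon s/2}$ for $s\le2t$ and large $d$. By (A.5) and (A.6), the outputs differ with probability at most

$$2L^{-2}+2d^{-\epsilon/2}+2T'd^{-\epsilon t/2}\to0.\qquad\square$$

### A.5. Proof of Theorem 4

The preceding arguments allow the procedure to be selected by $V(x)$. They show that this procedure has the same output on $x$ and $Y$ with probability tending to one. Since $V$ is blind, it is also the procedure selected by $V(Y)$, with probability tending to one. $\square$

## References

Agrawal, R. and Srikant, R. (1994). Fast algorithms for mining association rules. *Proc. 20th VLDB Conference*, 487-499.

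Amano, K. (2010). $k$-Subgraph isomorphism on AC$^0$ circuits. *Comput. Complexity* **19**, 183-210.

Amini, A. A. and Wainwright, M. J. (2009). High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.* **37**, 2877-2921.

Beame, P. (1990). Lower bounds for recognizing small cliques on CRCW PRAM's. *Discrete Appl. Math.* **29**, 3-20.

Beame, P. and Håstad, J. (1989). Optimal bounds for decision problems on the CRCW PRAM. *J. ACM* **36**, 643-670.

Ben Arous, G., Wein, A. S. and Zadik, I. (2023). Free energy wells and overlap gap property in sparse PCA. *Comm. Pure Appl. Math.* **76**, 2410-2473.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. 26th Conference on Learning Theory*.

Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* **36**, 113-133.

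Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *Proc. 32nd Conference on Learning Theory*.

Chen, Y. and Flum, J. (2016). Some lower bounds in parameterized AC$^0$. arXiv:1606.08014.

Chukhin, N. (2026). Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.* **24**, 865-914.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Gamarnik, D., Mossel, E. and Zadik, I. (2023). Sharp thresholds imply circuit lower bounds: from random 2-SAT to planted clique. arXiv:2311.04204.

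Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *Proc. 18th ACM Symposium on Theory of Computing*, 6-20.

Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *Proc. 33rd Conference on Learning Theory*.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* **104**, 682-693.

Lee, Y. K., Lee, E. R. and Park, B. U. (2012). Principal component analysis in very high-dimensional spaces. *Statist. Sinica* **22**, 933-956.

Li, Y., Razborov, A. and Rossman, B. (2017). On the AC$^0$ complexity of subgraph isomorphism. *SIAM J. Comput.* **46**, 936-971.

Motwani, R., Naor, A. and Panigrahy, R. (2007). Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.* **21**, 930-935.

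Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Razborov, A. A. (1995). Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 344-386. Birkhäuser.

Rossman, B. (2008). On the constant-depth complexity of $k$-clique. *Proc. 40th ACM Symposium on Theory of Computing*, 721-730.
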